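\documentclass{amsart}

\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Extrema under symmetric multiaffine constraints]
{A Note on the Number of Extrema of Symmetric Multiaffine Functions
under Symmetric Multiaffine Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Impose on $\R^n$ any $k$ independent equations that are linear in the
elementary symmetric functions. We prove that, up to permutation, at most
$\binom{n+k-1}{2k-1}$ solutions are strict local extrema of linear
combinations of these functions, and that this number is attained for all
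$1\le k\le n$. The previous bound, due to Riener and Schabert \cite{rs}, was
factorial in $n$ and assumed generic equations. For fixed $k$ and suitable
equations, a single function attains the new bound asymptotically. We also
treat cubes and boxes.
\end{abstract}
\maketitle

\noindent Let $\cE$ be the real vector space spanned by the elementary
symmetric polynomials $E_0=1,E_1,\ldots,E_n$ in $n$ variables. It consists of
the symmetric polynomials that are affine in each variable. The extrema of a
function $\phi\in\cE$ on the section of a cube or a box by a hyperplane
$E_1=\gamma$ were studied by Chebyshev, Hoeffding \cite{hoef}, Keilson
\cite{keil}, Eberlein \cite{eberl} and Foregger \cite{for}. Kova\v{c}ec,
Kuhlmann and Riener \cite{kkr} proved that if $\deg\phi\ge2$, then $\phi$ has
at most one local extremum on the hyperplane. They observed that their method
also applies when $E_1,\ldots,E_k$ are prescribed and $\deg\phi>k$, and that
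every local extremum then has at most $k$ distinct components. For these
constraints Lien and Schabert \cite{ls} bounded the number of such points, up
to permutation, by an explicit expression of order $n^{k-1}$.

Riener and Schabert \cite[Theorem 2.8]{rs} showed that, for strict extrema,
the bound on the number of distinct components holds under $k$
\emph{arbitrary} constraints from $\cE$. They work with the local extreme
points of a linear slice of the set of real-rooted polynomials. For a generic
slice they proved \cite[Theorem 2.14]{rs} that these points are finite in
number, and that there are at most
\[
 \min\Big\{2^{n-k},\binom nk\Big\}\,\frac{(n-1)!}{(k-1)!}
\]
of them.

Here we determine what becomes of the words `at most one' in \cite{kkr} under
arbitrary constraints. Theorem \ref{main} gives the exact maximum number of
possible strict extrema, with no genericity assumption. Theorem \ref{single}
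shows that for fixed $k$ one function can have almost that many. Theorem
\ref{global} finds the order of magnitude for global extrema on the cube, and
Corollary \ref{box} gives the asymptotic answer for Eberlein's boxes. The
upper bound in Theorem \ref{main} comes from an interpolation property: on
$\R^n$, the possible extrema impose independent conditions on the polynomials
of degree at most $2k-1$ in $E_1,\ldots,E_n$.

Let $I\subseteq\R$ be a closed interval with nonempty interior, let $B$ be its
set of finite endpoints, and put $b=|B|\in\{0,1,2\}$. For $1\le k\le n$, a
\emph{system of $k$ constraints} consists of $\psi_1,\ldots,\psi_k\in\cE$, of
any degrees, such that $1,\psi_1,\ldots,\psi_k$ are linearly independent. It
defines
\[
 V=\{x\in I^n:\psi_1(x)=\cdots=\psi_k(x)=0\}.
\]
We call $a\in V$ a \emph{corner} if it is a strict local extremum of
$\phi|_V$ for some $\phi\in\cE$. Isolated points of $V$ count as strict local
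extrema. The word \emph{orbit} refers to permutations of the components.

\begin{theorem}\label{main}
For every system of $k$ constraints, the corners of $V$ form at most
\[
 \binom{n+k+b-1}{2k+b-1}
\]
orbits. For every $I$ and all $1\le k\le n$, some system attains this bound.
\end{theorem}

So the maximum is $\binom{n+k-1}{2k-1}$ on $\R^n$ and $\binom{n+k+1}{2k+1}$
on $[0,1]^n$. The proof rests on three lemmas.

As in \cite{kkr}, we pass from $x$ to $f_x=\prod_{l=1}^n(t-x_l)$. By Vi\`ete's
formulas, the elements of $\cE$ are the functions $x\mapsto L(f_x)$, where $L$
is a linear functional on $\R[t]_{\le n}$. Write $\psi_j(x)=L_j(f_x)$. The
monic polynomials of degree $n$ annihilated by $L_1,\ldots,L_k$ form an affine
space $\Lambda$ of dimension $n-k$, whose direction is
\[
 \Lambda_0=\{g\in\R[t]_{\le n-1}:L_1(g)=\cdots=L_k(g)=0\}.
\]
Put $\cH=\{f_x:x\in V\}\subseteq\Lambda$. Following \cite{rs}, $f\in\cH$ is a
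\emph{local extreme point} if it is an extreme point of $\conv(\cH\cap N)$ for
some neighborhood $N$ of $f$. In the first lemma, the implication
(ii)$\Rightarrow$(iii) is the perturbation argument of \cite[Lemma 2]{kkr} and
\cite[Theorem 2.8]{rs}.

\begin{lemma}\label{corner}
Let $a\in V$ and $f=f_a$. Let $u_1,\ldots,u_s$ be the distinct components of
$a$ outside $B$, and let $T_a$ be the span of $f/(t-u_1),\ldots,f/(t-u_s)$.
The following are equivalent, and they imply $s\le k$.
\begin{itemize}
\item[(i)] $a$ is a corner of $V$.
\item[(ii)] $f$ is a local extreme point of $\cH$.
\item[(iii)] $T_a\cap\Lambda_0=\{0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). Suppose that $L(f_x)$ has a strict local minimum on $V$
at $a$, and hence at every permutation of $a$. By continuity of roots, $f$ is
the only minimizer of $L$ on $\cH\cap N$ for some neighborhood $N$.

(ii)$\Rightarrow$(iii). Put $p=\prod_{i=1}^s(t-u_i)$. Any
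$g\in T_a\cap\Lambda_0$ has the form $(f/p)h$ with $\deg h<s$. For small $\ve$
the polynomials $p\pm\ve h$ have $s$ simple roots in the interior of $I$.
Hence $f\pm\ve g=(f/p)(p\pm\ve h)$ lie in $\cH$, and (ii) forces $g=0$.

(iii)$\Rightarrow$(i). Let $x=a+y\in V$ with $y$ small. Put
\[
 \rho=\sum_{a_l\notin B}y_l^2+\sum_{a_l\in B}|y_l|,\qquad
 Y_u=\sum_{a_l=u}y_l .
\]
Then
\begin{equation}\label{expand}
 f_x=f-\sum_uY_u\frac{f}{t-u}
 +\sum_{l<l'}y_ly_{l'}\frac{f}{(t-a_l)(t-a_{l'})}+O(\rho^{3/2}),
\end{equation}
where $u$ runs over the distinct components of $a$. Clearly $Y_u=O(\rho)$ for
$u\in B$. Since $f_x-f\in\Lambda_0$, it follows from \eqref{expand} and (iii)
that also $Y_{u_i}=O(\rho)$ for all $i$.

By uniqueness of partial fractions we can choose a functional $L$ with the
following values. It vanishes on $f$ and on $T_a$. It equals $-2$ on
$f/(t-u_i)^2$ whenever $u_i$ is a multiple root of $f$. If $u\in B$ is a root
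of $f$, then $L(f/(t-u))$ is $-1$ for the left endpoint and $+1$ for the right
endpoint.

Apply $L$ to \eqref{expand}. The linear terms give $\sum_{a_l\in B}|y_l|$. The
pairs with $a_l\ne a_{l'}$ give a combination of products $Y_uY_{u'}$, which
is $O(\rho^2)$. The pairs with $a_l=a_{l'}\in B$ also give $O(\rho^2)$. The
pairs with $a_l=a_{l'}=u_i$ give $\sum_{a_l=u_i}y_l^2-Y_{u_i}^2$, a formula
that also holds if $u_i$ is simple. Thus $L(f_x)=\rho+O(\rho^{3/2})$, and $a$
is a strict local minimum.

Finally, $\dim T_a=s$ and $\Lambda_0$ has codimension $k$ in
$\R[t]_{\le n-1}$. So (iii) implies $s\le k$.
\end{proof}

The second lemma is the interpolation property.

\begin{lemma}\label{separate}
Let $a$ be a corner with exactly $s$ distinct components outside $B$. There is
a polynomial function $Q_a$ on $\Lambda$, of degree at most $2s+b-1$, such
that $Q_a(f_a)=1$ and $Q_a(F)=0$ for every $F\in\cH\setminus\{f_a\}$ with at
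most $s$ distinct roots outside $B$.
\end{lemma}

\begin{proof}
Keep the notation $f$, $u_i$, $p$, and put $\omega=\prod_{u\in B}(t-u)$. Note
that $s+b\ge1$. Let $U$ be the space of pairs
\[
 (P,R)\in\omega\,\R[t]_{\le s}\times\R[t]_{\le s+b-1}
\]
in which the coefficient of $t^{s+b-1}$ in $R$ is $n$ times the coefficient of
$t^{s+b}$ in $P$. Then $\dim U=2s+b$. For any polynomial $F$ consider the
Sylvester type map
\[
 S_F:U\to\R[t],\qquad S_F(P,R)=F'P-FR,
\]
which depends linearly on $F$.

If $F\in\cH$ has at most $s$ distinct roots outside $B$, then $S_F$ is not
injective. Indeed, take for $P$ the product of $\omega$ and a monic polynomial
of degree $s$ vanishing at these roots, and take $R=PF'/F$. If $S_f(P,R)=0$,
then $Pf'/f$ is a polynomial, so $P$ vanishes at all the $u_i$. The kernel of
$S_f$ is therefore spanned by
\[
 v=(\omega p,\ \omega pf'/f).
\]

We claim that
\begin{equation}\label{transverse}
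 g\in\Lambda_0\ \text{ and }\ S_g(v)\in S_f(U)\quad\text{imply}\quad g=0.
\end{equation}
We have $S_g(v)=\omega pf\cdot(g/f)'$. If this equals $S_f(P,R)$, then
\[
 \Big(\frac gf\Big)'=\frac{P/\omega}{p}\cdot\frac{f'}{f}-\frac{R}{\omega p}.
\]
The right side has poles of order at most two at the $u_i$, of order at most
one at the points of $B$, and no other poles. Differentiation raises the order
of a pole by one. So $g/f$ has at most simple poles at the $u_i$ and no other
poles, and it vanishes at infinity. This says that $g\in T_a$, and Lemma
\ref{corner} gives $g=0$.

Let $W$ be a complement of $\R v$ in $U$. The map $S_f$ is injective on $W$.
By \eqref{transverse}, its image meets the space $\{S_g(v):g\in\Lambda_0\}$
only in $0$. So there is a linear map $\pi:\R[t]\to W$ with
\[
 \pi(S_f(w))=w\quad(w\in W),\qquad \pi(S_g(v))=0\quad(g\in\Lambda_0).
\]
Define $Q_a(F)=\det(\pi\circ S_F|_W)$. It has degree at most
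$\dim W=2s+b-1$, and $Q_a(f)=1$.

Now let $F=f+g\in\cH$, with $0\ne g\in\Lambda_0$, have at most $s$ distinct
roots outside $B$. Take a nonzero vector $cv+w$ in the kernel of $S_F$, where
$c\in\R$ and $w\in W$. Then $cS_g(v)+S_F(w)=0$. Since $S_g(v)\ne0$ by
\eqref{transverse}, we have $w\ne0$. Applying $\pi$ gives $\pi(S_F(w))=0$.
Hence $Q_a(F)=0$.
\end{proof}

The third lemma supplies the building block of the examples. Its last
assertion is needed only for Theorem \ref{single}.

\begin{lemma}\label{block}
There is a linear functional $\ell$ on $\R[t]_{\le n}$ such that, for
$1\le m\le n$, the polynomial $A_m(\eta)=\ell((t-\eta)^m)$ has $m$ simple real
roots, and $A_m''/A_m'$ is positive at every root other than the smallest.
\end{lemma}

\begin{proof}
Put $\ell(t^j)=\theta^{j(j-1)/2}$ with $\theta>0$ small. Fix $0\le i<m$ and
substitute $\eta=\theta^i\xi$ in
\[
 A_m(\eta)=\sum_{j=0}^m\binom mj\theta^{j(j-1)/2}(-\eta)^{m-j}.
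\]
The lowest power of $\theta$ occurs exactly for $j=i$ and $j=i+1$. Its
coefficient $(-\xi)^{m-i-1}\big(\binom m{i+1}-\binom mi\xi\big)$ has a simple
positive root. So $A_m$ has a root asymptotic to a positive multiple of
$\theta^i$ as $\theta\to0$. For small $\theta$, every $A_m$ therefore has
roots $0<h_1<\cdots<h_m$ with $h_{i+1}\ge nh_i$. For $i\ge2$ we obtain
\[
 \frac{A_m''(h_i)}{A_m'(h_i)}=\sum_{j\ne i}\frac2{h_i-h_j}
 \ge\frac2{h_i}\Big(1-\frac{n-2}{n-1}\Big)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take corners $a^{(1)},\ldots,a^{(r)}$ in different orbits. Order them so that
the number of distinct components outside $B$ is nondecreasing. By Lemma
\ref{separate}, the matrix $\big(Q_{a^{(i)}}(f_{a^{(j)}})\big)$ is triangular
with ones on the diagonal. So the $Q_{a^{(i)}}$ are linearly independent. They
are polynomials of degree at most $2k+b-1$ on an affine space of dimension
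$n-k$. This gives $r\le\binom{n+k+b-1}{2k+b-1}$.

To attain the bound, choose $z_1<\cdots<z_k$ in the interior of $I$. With
$\ell$ from Lemma \ref{block} and $\ve>0$ small, put
\begin{equation}\label{system}
 \psi_j(x)=\ell\big(f_x(z_j+\ve t)\big),\qquad j=1,\ldots,k.
\end{equation}
Let $c$ be a point with components in $\{z_1,\ldots,z_k\}\cup B$ such that each
set $J_j=\{l:c_l=z_j\}$ has $m_j\ge1$ elements. Then
$\Psi_j(\ve,y)=\ve^{-m_j}\psi_j(c+\ve y)$ is a polynomial in $\ve$ and $y$,
and
\begin{equation}\label{limit}
 \Psi_j(0,y)=\kappa_j\,\ell\Big(\prod_{l\in J_j}(t-y_l)\Big),\qquad
 \kappa_j=\prod_{l\notin J_j}(z_j-c_l)\ne0.
\end{equation}
We look for solutions with $y_l=\eta_j$ for $l\in J_j$, and $y_l=0$ for
$c_l\in B$. At $\ve=0$ the equations become $\kappa_jA_{m_j}(\eta_j)=0$. They
have $m_1\cdots m_k$ real solutions, all with nonsingular Jacobian in $\eta$.
By the implicit function theorem, each continues to such a solution $y(\ve)$
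for small $\ve$.

The point $a=c+\ve y(\ve)$ lies in $V$. Its distinct components outside $B$
are $u_j=z_j+\ve\eta_j(\ve)$. Since
$\partial f_a/\partial u_i=-m_if_a/(t-u_i)$, the matrix
$\big(L_j(f_a/(t-u_i))\big)$ is nonsingular. This shows both that
$1,\psi_1,\ldots,\psi_k$ are linearly independent and that
$T_a\cap\Lambda_0=\{0\}$. So $a$ is a corner.

There are finitely many choices for the orbit of $c$ and for $\eta(0)$. Hence
one small $\ve$ serves all of them, and different choices give different
orbits. The number of choices is the coefficient of $X^n$ in
\[
 \Big(\sum_{m\ge1}mX^m\Big)^k\frac1{(1-X)^b}=\frac{X^k}{(1-X)^{2k+b}},
\]
which is $\binom{n+k+b-1}{2k+b-1}$.
\end{proof}

In Theorem \ref{main} the function $\phi$ may change from one corner to the
next. For large $n$, little is lost by keeping it fixed.

\begin{theorem}\label{single}
Let $n\ge2k$. There are a system of $k$ constraints and a function
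$\phi\in\cE$ with at least
\[
 \binom{n+b-1}{2k+b-1}
\]
orbits of strict local extrema on $V$. If $I=\R$, one can take $\phi=E_1$ and
have all of these be minima. Consequently, for fixed $k$ and $I$, the largest
number of orbits of strict local extrema of one $\phi\in\cE$ under $k$
constraints is
\[
 \big(1+O(1/n)\big)\,\frac{n^{2k+b-1}}{(2k+b-1)!}.
\]
\end{theorem}

\begin{proof}
We use the system \eqref{system}. Choose $z>z_k$ in the interior of $I$, and
put $\phi(x)=f_x(z)$ and $\chi(t)=-\log|z-t|$. If $I=\R$, we may instead put
$\phi=E_1$ and $\chi(t)=t$. In both cases a strict local minimum of
$\sum_l\chi(x_l)$ is a strict local extremum of $\phi$. Moreover $\chi'$ is
positive at the $z_j$, positive at a left endpoint of $I$, and negative at a
right endpoint.

Consider the corners $c+\ve y(\ve)$ for which every $m_j\ge2$ and no
$\eta_j(0)$ is the smallest root of $A_{m_j}$. The number of their orbits is
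the coefficient of $X^n$ in
$(\sum_{m\ge2}(m-1)X^m)^k(1-X)^{-b}$, namely $\binom{n+b-1}{2k+b-1}$. We show
that each is a strict local minimum of $\sum_l\chi(x_l)$ on $V$.

The function
\[
 \Gamma(\ve,y)=\ve^{-1}\sum_l\big(\chi(c_l+\ve y_l)-\chi(c_l)\big)
\]
extends smoothly to $\ve=0$, with $\Gamma(0,y)=\sum_l\chi'(c_l)y_l$. Near
$y(\ve)$ it is to be minimized subject to $\Psi_1=\cdots=\Psi_k=0$, with
$y_l\ge0$ if $c_l$ is the left endpoint and $y_l\le0$ if $c_l$ is the right
endpoint. We apply the second order sufficient condition
\cite[Theorem 12.6]{nw}. It gives a strict local minimum if the Lagrange
equations hold, the active inequalities have positive multipliers, and the
Hessian of the Lagrangian is positive definite on the common kernel $Z$ of the
differentials of the active constraints.

By symmetry, the derivatives of $\Gamma$ and $\Psi_j$ at $y(\ve)$ with respect
to $y_l$ are the same for all $l$ in a given $J_i$. Also, the Jacobian of the
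$\Psi_j$ in $\eta$ is nonsingular. Hence there are unique multipliers
$\lambda_j(\ve)$, continuous in $\ve$, such that
$M=\Gamma-\sum_j\lambda_j\Psi_j$ satisfies $\partial M/\partial y_l=0$ at
$y(\ve)$ whenever $c_l\notin B$. For the same reasons
\[
 Z=\Big\{\xi:\ \xi_l=0\text{ if }c_l\in B,\ \
 \sum_{l\in J_j}\xi_l=0\text{ for all }j\Big\},
\]
independently of $\ve$. The remaining conditions are strict inequalities, so
it suffices to check them at $\ve=0$.

There $\partial M/\partial y_l=\chi'(c_l)$ for $c_l\in B$, which has the
required sign. The function \eqref{limit} is symmetric and multiaffine in its
$m=m_j$ variables. At $y(0)$ its first derivatives are therefore
$\kappa_jA_m'(\eta_j)/m$, its mixed second derivatives are
$\kappa_jA_m''(\eta_j)/(m(m-1))$, and its pure second derivatives vanish. Thus
$\lambda_j(0)=m\chi'(z_j)/(\kappa_jA_m'(\eta_j))$, and the Hessian of $M$ on
$Z$ is
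\[
 \sum_{j=1}^k\frac{\chi'(z_j)}{m_j-1}\,
 \frac{A_{m_j}''(\eta_j)}{A_{m_j}'(\eta_j)}\sum_{l\in J_j}\xi_l^2 .
\]
This is positive definite by Lemma \ref{block}. The last assertion of the
theorem follows by comparison with Theorem \ref{main}.
\end{proof}

We turn to global extrema, in Hoeffding's setting $I=[0,1]$. Write
\[
 \prod_{l=1}^n(1-x_l+x_lt)=\sum_{i=0}^n\mu_i(x)t^i .
\]
The vector $\mu(x)$ is the law of the number of successes in independent
trials with success probabilities $x_l$. It ranges over all probability
vectors whose generating polynomial has only real roots. Evaluation at
$0$--$1$ vectors shows that $\mu_0,\ldots,\mu_n$ is a basis of $\cE$. So a
system of constraints prescribes the expectations of $k$ functions of the
number of successes. If $\conv\mu(V)$ is a polytope, each of its vertices is
the only minimizer of some linear functional. Its number of vertices is then
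the size of a smallest subset of $V$ that contains a global minimizer of every
$\phi\in\cE$.

\begin{theorem}\label{global}
Let $I=[0,1]$. For every system of $k$ constraints with $V\ne\emptyset$, the
set $\conv\mu(V)$ is a polytope with at most $\binom{n+k+1}{2k+1}$ vertices.
For fixed $k$ and $n\to\infty$, there are systems for which it has at least
$(2^{-k}-o(1))\binom{n+k+1}{2k+1}$ vertices.
\end{theorem}

\begin{proof}
The compact set $\mu(V)$ is affinely isomorphic to $\cH$. Every extreme point
of $\conv\cH$ is a local extreme point of $\cH$. So the first assertion
follows from Lemma \ref{corner} and Theorem \ref{main}.

For the second, let $n\ge2k$, let $\theta>0$ be small, and put
\[
 \psi_j=\sum_{i\ \mathrm{even}}(-1)^{i/2}\theta^{\,i^2/2-jni}\mu_i,
 \qquad j=1,\ldots,k.
\]
We construct one vertex for each choice of integers
\begin{equation}\label{data}
 0\le r_0<e_1<r_1<\cdots<e_k<r_k\le n,\qquad e_1,\ldots,e_k\text{ odd}.
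\end{equation}
There are $(2^{-k}+o(1))\,n^{2k+1}/(2k+1)!$ such choices. Fix one, and call
$[r_{j-1},r_j]$ the $j$-th block. Put $m_j=r_j-r_{j-1}$, $d_j=e_j-r_{j-1}$ and
$\sigma_j=jn-e_j$. Then $\sigma_1<\cdots<\sigma_k$. Let $\tau$ be the
continuous function on $[r_0,r_k]$ with $\tau(r_0)=0$ that agrees on the $j$-th
block with an affine function $\tau_j$ of slope $\sigma_j$. Outside that block
we have $\tau>\tau_j$.

The vectors $\mu\in\mu(V)$ supported in $[r_0,r_k]$ have a face of
$\conv\mu(V)$ as their convex hull. Replace each of them by the vector $\beta$
of sum one that is proportional to $(\theta^{-\tau(i)}\mu_i)_{r_0\le i\le r_k}$,
and call the resulting set $K_\theta$. This projective transformation carries
the vertices of the face to those of $\conv K_\theta$. The equation $\psi_j=0$
becomes
\begin{equation}\label{scaled}
 \sum_{i\ \mathrm{even}}(-1)^{i/2}\,
 \theta^{((i-e_j)^2-1)/2+\tau(i)-\tau_j(i)}\,\beta_i=0 .
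\end{equation}
The exponents are nonnegative integers, and they vanish only for $i=e_j\pm1$.
So at $\theta=0$ this equation reads $\beta_{e_j-1}=\beta_{e_j+1}$.

Let $K_0$ be the set of probability vectors $\beta$ on $[r_0,r_k]$ such that,
for every $j$, we have $\beta_{e_j-1}=\beta_{e_j+1}$ and the polynomial
$\sum_{i=r_{j-1}}^{r_j}\beta_it^{i-r_{j-1}}$ is zero or has only real roots.
For $\beta\in K_\theta$ the polynomial
$\sum_i\theta^{\tau(i)-\tau_j(i)}\beta_it^i$ has only real roots. By Hurwitz's
theorem, every limit of points of $K_\theta$, as $\theta\to0$, therefore lies
in $K_0$.

We first exhibit one such limit. For $\eta\in(0,\infty)^k$, let $\mu$ be the
probability vector proportional to the coefficients of
$t^{r_0}\prod_j(1+\theta^{\sigma_j}\eta_jt)^{m_j}$. The coefficient of $t^i$
in this product, divided by $\theta^{\tau(i)}$, is a polynomial in $\theta$
and $\eta$. For $i$ in the $j$-th block, its value at $\theta=0$ is
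\begin{equation}\label{star}
 \eta_1^{m_1}\cdots\eta_{j-1}^{m_{j-1}}
 \binom{m_j}{i-r_{j-1}}\eta_j^{\,i-r_{j-1}}.
\end{equation}
Insert these polynomials in \eqref{scaled}. At $\theta=0$, after cancelling
monomials, we get $\binom{m_j}{d_j-1}=\binom{m_j}{d_j+1}\eta_j^2$ for
$j=1,\ldots,k$. This system has a positive solution $\eta^*$ with nonsingular
Jacobian. The implicit function theorem gives points
$\beta(\theta)\in K_\theta$ converging to the positive vector
$\beta^*\in K_0$ that is proportional to \eqref{star} at $\eta=\eta^*$. In
particular $V\ne\emptyset$. The equations \eqref{scaled} are independent at
$\theta=0$, so $1,\psi_1,\ldots,\psi_k$ are linearly independent for small
$\theta$.

Next we show that $\beta^*$ is an extreme point of $\conv K_0$. For
$\beta\in K_0$ put $\rho_i=\beta_i/\beta_i^*$. Then
$\rho_{e_j-1}=\rho_{e_j+1}$, and the binary form
\[
 \sum_{d=0}^{m_j}\binom{m_j}{d}\rho_{r_{j-1}+d}\,X^{m_j-d}Y^d
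\]
is zero or has only real roots. By Rolle's theorem the same holds for its
partial derivatives. One of these is a positive multiple of
$\rho_{e_j-1}X^2+2\rho_{e_j}XY+\rho_{e_j+1}Y^2$. This gives Newton's
inequality
\begin{equation}\label{newton}
 \rho_{e_j}\ge\rho_{e_j-1}.
\end{equation}
Suppose that equality holds and $\rho_{e_j}>0$. Then this derivative is a
nonzero multiple of $(X+Y)^2$. For a real-rooted polynomial, a root of the
derivative of multiplicity $\nu\ge2$ is a root of the polynomial of
multiplicity $\nu+1$. So the form is a multiple of $(X+Y)^{m_j}$, and $\rho$ is
constant on the block. Hence, whether or not $\rho_{e_j}$ vanishes, equality in
\eqref{newton} implies
\begin{equation}\label{second}
 \rho_i\ge\rho_{e_j}\quad\text{for all $i$ in the $j$-th block}.
\end{equation}
Now write $\beta^*$ as a convex combination of points of $K_0$ with positive
weights. Their vectors $\rho$ average to $(1,\ldots,1)$. So each of them
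satisfies \eqref{newton} with equality. Each therefore satisfies
\eqref{second}, and by averaging again it does so with equality. Consecutive
blocks overlap, so each $\rho$ is constant. Thus all the points equal
$\beta^*$.

By Carath\'eodory's theorem, $\beta(\theta)$ is a convex combination of at most
$n+1$ vertices of $\conv K_\theta$. Let $v_\theta$ be one of weight at least
$1/(n+1)$. By compactness, every limit point of $v_\theta$ as $\theta\to0$
occurs with positive weight in a convex combination of points of $K_0$ that
equals $\beta^*$. Hence $v_\theta\to\beta^*$. For small $\theta$, the
corresponding vertex $\mu$ of $\conv\mu(V)$ has support $[r_0,r_k]$, and
\[
 \frac{\log(\mu_i/\mu_{i-1})}{\log\theta}\longrightarrow\sigma_j
 \qquad(r_{j-1}<i\le r_j).
\]
The support and these limits determine \eqref{data}. So for small $\theta$
different choices give different vertices.
\end{proof}

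Eberlein's boxes $D=\prod_l[\alpha_l,\alpha_l']$, with $\alpha_l<\alpha_l'$,
need not be symmetric, so on them we count points rather than orbits. For the
constraint $E_1=\gamma$, and $\phi$ nonconstant on every edge of the section,
\cite[Corollary 5]{kkr} leaves at most $3^n$ local extrema. Another single
constraint can already produce about $n3^{n-1}$.

\begin{corollary}\label{box}
Fix $k\ge1$. The largest number of strict local extrema of a function
$\phi\in\cE$ on $\{x\in D:\psi_1(x)=\cdots=\psi_k(x)=0\}$, over all boxes $D$
and all systems of $k$ constraints, is
\[
 \big(1+O(1/n)\big)\,n^k(k+2)^{n-k}.
\]
\end{corollary}

\begin{proof}
Take $D=[0,1]^n$ and count the points found in the proof of Theorem
\ref{single}, now without identifying the permutations of $c$. Their number is
$n!$ times the coefficient of $X^n$ in
\[
 e^{2X}\Big(\sum_{m\ge2}(m-1)\frac{X^m}{m!}\Big)^k
 =e^{2X}\big((X-1)e^X+1\big)^k .
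\]
The term $X^ke^{(k+2)X}$ contributes $\frac{n!}{(n-k)!}(k+2)^{n-k}$, and the
other terms are smaller by a factor $O(1/n)$. This gives the lower bound.

Conversely, let $a$ be a strict local extremum for any box. Put
$K=\{l:\alpha_l<a_l<\alpha_l'\}$, and fix the components outside $K$. Then
$\phi$ and the $\psi_j$ become linear functionals of $\prod_{l\in K}(t-x_l)$.
Partition $K$ into $s$ classes, of sizes $m_1,\ldots,m_s$, according to the
distinct values $u_1,\ldots,u_s$ of the $a_l$. The Jacobian of the $\psi_j$
with respect to $u_1,\ldots,u_s$ has rank $s$. Otherwise the perturbation
$f\pm\ve g$ in the proof of Lemma \ref{corner} would give two other feasible
points, arbitrarily close to $a$, at which the values of $\phi$ have mean
$\phi(a)$. In particular $s\le k$.

Fix the partition and the components outside $K$. Any finitely many of the
extrema with these data are nonsingular solutions of $s$ generic linear
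combinations of the constraints. These equations have degree at most $m_i$ in
$u_i$. By the multihomogeneous B\'ezout theorem \cite{ms}, such a system has at
most $s!\,m_1\cdots m_s$ isolated solutions. This is the number of ways to
order the classes and mark one index in each. To sum it over all data, choose
the sequence of marked indices first, and then assign every other index to one
of the $s$ classes or to one of its two endpoints. So there are at most
\[
 \sum_{s=0}^k\frac{n!}{(n-s)!}\,(s+2)^{n-s}
 =\big(1+O(1/n)\big)\,n^k(k+2)^{n-k}
\]
strict local extrema.
\end{proof}

\begin{remark}
a. For $I=\R$ the sets $\cH$ are the hyperbolic slices of \cite{rs}. By Lemma
\ref{corner} and Theorem \ref{main}, every such slice of codimension $k$ has
finitely many local extreme points, and their largest possible number is
$\binom{n+k-1}{2k-1}$. For $k=1$ this is $n$, where the bound of \cite{rs} is
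$n!$. In particular, the convex hull of every compact slice is a polytope.

b. The number $\binom{n+k-1}{2k-1}$ is the degree of the variety of complex
binary forms of degree $n$ with at most $k$ distinct roots, as one sees by
adding up Hilbert's degrees \cite{hil} of its components. For $I=\R$ and
generic constraints, the upper bound in Theorem \ref{main} can therefore also
be read off from \cite{hil} and \cite[Theorem 2.8]{rs}. The system
\eqref{system} shows that all the forms counted by this degree can be
real-rooted at once. For special constraints, a corner need not be an isolated
point of the intersection with this variety. If $n=6$ and the constraints are
$E_1=E_5=E_6=0$, then the origin is a corner, and it lies on the line
$(u,-u,0,0,0,0)$ in $V$. Lemma \ref{separate} covers such cases. The step from
a triangular matrix to a dimension bound is the usual linear algebra method of
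extremal combinatorics, and the choice of exponents in Lemma \ref{block} and
Theorem \ref{global} is a Newton polygon construction of the kind used in
Viro's patchworking.

c. Two gaps remain. The exact maximum for a single $\phi$ lies between the
binomial coefficients of Theorems \ref{single} and \ref{main}, and we have
determined only its asymptotics for fixed $k$. In Theorem \ref{global} the
order $n^{2k+1}$ is sharp, but the leading constants of the two bounds differ
by a factor $2^k$.
\end{remark}

\end{document}
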